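# ON THE RANK NEEDED BY THE ALGORITHM "CORE-n" TO RECOGNIZE A TYPICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm "Core-n" on typical classifications of the whole hypercube $\{0,1\}^M$ as $M\to\infty$. If the learning material is the classification itself, or omits only polynomially many vectors, almost no classification is recognized with $n\le M-2$. The bound is sharp: $n=M-1$ suffices for more than 84% of classifications. With such material and $n\le M-C\sqrt{M\ln M}$, where $C$ is a large constant, almost every classification has nearly half of its vectors or more misclassified under every choice of parameters. In contrast, deleting a suitably chosen vanishing fraction of the material makes almost every classification exactly recognizable for all $n\ge M-\sqrt M/\ln^2M$.

## 0. Introduction.

Core-n (Bongard, 1967) classifies binary vectors by a vote of conjunctions of at most $n$ conditions. It is best known from the search for sites of strong earthquakes (Gelfand et al., 1976). Zheligovsky & Schwarz (1997), cited below as ZS, asked which classifications of $X=\{0,1\}^M$ it can recognize. They singled out *self-recognition*, where the classification itself is the learning material, because it is necessary for stability of recognition. By their Theorem 2, rank $n=M$ always suffices. Their obstructions (Theorems 4 and 5) rely on parity or symmetry, and they measured the abundance of failures by enumeration for $M\le5$.

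For large $M$, the best earlier lower bound known to us for a typical classification comes from polynomial threshold functions. The vote is a polynomial of degree at most $n$, and almost every classification needs degree at least $\lfloor M/2\rfloor$ to be represented by the sign of a polynomial (Anthony, 1995). This argument can go no further, since degree $\lceil M/2\rceil$ almost always suffices (Anthony, 2026, sharpening O'Donnell & Servedio, 2008). Nor does the algorithm lack information: the statistics of patterns of rank $(\frac12+o(1))M$ already determine almost every classification (Chen, 2026).

We answer three questions about almost all classifications.

i. By how much can the rank $M$ be lowered in self-recognition?

By at most one (Theorem 1).

ii. By how much can it be lowered if a fixed fraction of errors, less than one half, is tolerated?

By $M^{1/2+o(1)}$ (Theorems 2 and 3*i*).

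iii. Can a part of the classification be a better learning material than the whole?

Yes. A suitable part gives exact recognition for all $n\ge M-\sqrt M/\ln^2M$ (Theorem 3*ii*). We do not determine the least rank attainable with arbitrary material.

### 0.1. Description of the algorithm.

Coding is surjective throughout, so a classification is a partition $X=C_1\sqcup C_2$. We identify it with the function $f$ equal to $1$ on $C_1$ and $-1$ on $C_2$. A *learning material* consists of the sets $L_i=C_i\setminus W$, where $W$ is the set of *omitted* vectors.

A pattern of rank $k$ prescribes $k$ coordinates (descriptors), and we identify it with the corresponding face $H$ of codimension $k$. Put $N_i(H)=|L_i\cap H|$. For $1\le\operatorname{codim}H\le n$, the *vote* of $H$ is
$$\epsilon(H)=\mathbf 1[N_1(H)\ge A_1,\ N_2(H)\le R_1]-\mathbf 1[N_2(H)\ge A_2,\ N_1(H)\le R_2].$$
Other faces have vote $0$. The vote is non-decreasing in $N_1$ and non-increasing in $N_2$. A vector $v$ is assigned to the first class if
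$$E(v)=\sum_{H\ni v}\epsilon(H)\ge\Delta,$$
and to the second otherwise. The classification is *recognized* if every vector is assigned correctly.

**Definition 1.** A *setting* is a choice of $n,A_1,R_1,A_2,R_2,\Delta$ and $W$.

The numerical parameters can be taken to be integers of absolute value at most $2^M$. Thus for a fixed positive integer $c$ there are $2^{O(M^{c+1})}$ settings with $|W|\le M^c$.

### 0.2. Conventions.

"Almost every" means all but a fraction $o(1)$ of the $2^{2^M}$ classifications. We assume $M$ large and put $\lambda=\lceil\ln M\rceil$. Hamming distance is denoted by $|u-v|$. The ball $B_t(v)$ of radius $t\ge2$ has at most $M^t$ elements.

We use the Chernoff and Hoeffding bounds, and the following inequality of McDiarmid (1989). If a function of independent variables changes by at most $c_x$ when the $x$-th variable is changed, it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum c_x^2)$.

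## 1. Non-recognizability of typical classifications.

Fix a positive integer $c$.

**Theorem 1.**

*i.* Almost every classification is recognized under no setting with $n\le M-2$ and $|W|\le M^c$.

*ii.* The fraction of classifications self-recognizable by Core-$(M-1)$ is at least $2e^{-1/2}-e^{-1}-o(1)=0.845\ldots-o(1)$.

**Theorem 2.** There is a constant $C=C(c)$ such that, for almost every classification, every setting with $n\le M-C\sqrt{M\ln M}$ and $|W|\le M^c$ misclassifies at least $(\frac12-M^{-c})2^M$ vectors.

Both lower bounds use vectors whose surroundings contradict their own label. We plant such vectors in a random classification, show that many are misclassified, and check that planting barely changes the distribution.

**Definition 2.** A *site* consists of a *centre* $v$, disjoint sets $P,Q\subset B_\lambda(v)\setminus\{v\}$, and prescribed labels on $Q$. To *plant* it with sign $s=\pm1$ is to give the label $-s$ to $v$, the label $s$ to $P$, and the prescribed labels to $Q$.

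Changing the sign from $-1$ to $1$ increases $|C_1\cap H|$ by
$$b(H)=|P\cap H|-\mathbf 1[v\in H].$$

**Definition 3.** Let positive numbers $\mu_D$ be given. A site is *$d$-regular* if $b(H)\ge0$ for all faces of dimension at least $d$, and
$$\bigl|b(H)-\mu_D\mathbf 1[v\in H]\bigr|\le M^{-2/3}\mu_D\tag{1}$$
for all faces of dimension $D\ge M/4$.

Put $m=M^{3c+2}$ and $\delta=M^{-c}/2$, so that
$$2^{O(M^{c+1})}e^{-2\delta^2m}=o(1).\tag{2}$$

**Lemma 1.** Take a uniformly random classification $f_0$, random sites with uniformly distributed centres $v_1,\dots,v_m$, and uniform signs $s_1,\dots,s_m$, all independent. Suppose that with probability $1-o(1)$ all the sites are $d$-regular, with the same numbers $\mu_D$. Plant them successively in $f_0$. Then, with probability $1-o(1)$, every setting with $n\le M-d$ and $|W|\le M^c$ misclassifies more than $(\frac12-\delta)m$ centres in the resulting classification.

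*Proof.* Let $k=\lfloor\sqrt M\rfloor$. With probability $1-o(1)$:

a. The centres are at mutual distances at least $M/3$.

b. Every face of codimension at least $k$ meets fewer than $k$ of the balls $B_\lambda(v_i)$.

c. For any two distinct faces of the same codimension, not exceeding $k$, the numbers of their vectors with $f_0=1$ differ by more than $2^{M/4}$.

Property *a* follows from Hoeffding's bound. For *b* it suffices to consider codimension exactly $k$, and the failure probability is at most $(2M)^k(mk^\lambda2^{-k})^k=o(1)$. In *c* there are $2^{o(M)}$ pairs. Each difference is half a sum of at least $2^{M-k}$ independent signs, so each pair fails with probability $O(2^{M/4-(M-k)/2})$.

Fix $f_0$ and regular sites with these properties. Only $s\in\{\pm1\}^m$ remains random.

*Step 1: records.* The *record* of $s$ under a setting consists of the setting, the signs $s_i$ for which $B_\lambda(v_i)$ meets $W$, and the votes of all faces of codimension at most $k$.

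Planting and omission affect $2^{o(M)}$ vectors. Hence, by *c*, the votes in each codimension up to $k$ form a monotone sequence when the faces are ordered by their counts under $f_0$. These votes therefore admit at most $((2M)^k+1)^{2k}=2^{O(M\ln M)}$ possibilities, and there are $2^{O(M^{c+1})}$ records.

Fix a record. Let $\mathcal S$ be the set of $s$ which have this record and at most $(\frac12-\delta)m$ misclassified centres. By (2), it is enough to show that $|\mathcal S|\le2^me^{-2\delta^2m}$.

*Step 2: monotonicity.* Write $s(H)=\sum_{i:v_i\in H}s_i$. We claim that for $s,s'\in\mathcal S$
$$s'(H)>s(H)\quad\Longrightarrow\quad\epsilon_{s'}(H)\ge\epsilon_s(H).\tag{3}$$
The two votes coincide unless $k<\operatorname{codim}H\le n$, so consider such a face. The two classifications agree on $W$. Passing from $s$ to $s'$ thus increases $N_1(H)$, and decreases $N_2(H)$, by
$$y=\tfrac12\sum_i(s_i'-s_i)b_i(H).$$
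Suppose $s'(H)>s(H)$. If $H$ meets only one ball, say the $i$-th, then $y=b_i(H)\ge0$. If it meets several, its dimension $D$ is at least $M/4$ by *a*. Then (1) and *b* give $y\ge\mu_D-kM^{-2/3}\mu_D>0$. This proves (3).

*Step 3: a potential.* Define
$$\phi_H(t)=\max\bigl(\{-1\}\cup\{\epsilon_s(H):s\in\mathcal S,\ s(H)<t\}\bigr),$$
$$\Psi(s)=\sum_H\int_0^{s(H)}\phi_H(t)\,dt-(\Delta-\tfrac12)\sum_is_i .$$
For $s\in\mathcal S$ we have $\phi_H(t)\ge\epsilon_s(H)$ when $t>s(H)$, and by (3) the reverse inequality when $t\le s(H)$. Hence for $s,s'\in\mathcal S$
$$\Psi(s')-\Psi(s)\ge\sum_i(s_i'-s_i)\bigl(E_s(v_i)-\Delta+\tfrac12\bigr).$$
Let $I(s)$ index the centres misclassified under $s$. For $i\notin I(s)$ the last bracket has the sign $-s_i$. Therefore $\Psi(s')>\Psi(s)$ whenever $s'\ne s$ agrees with $s$ on $I(s)$.

*Step 4: counting.* The polynomial $g_s(x)=\prod_{i\in I(s)}(1+s_ix_i)$ is non-zero at $s$. By Step 3 it vanishes at every other $s'\in\mathcal S$ with $\Psi(s')\le\Psi(s)$. If $\mathcal S$ is ordered by $\Psi$, the matrix $(g_s(s'))$ is triangular with non-zero diagonal, so the $g_s$ are linearly independent. They are multilinear of degree at most $(\frac12-\delta)m$, whence
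$$|\mathcal S|\le\sum_{i\le(1/2-\delta)m}\binom mi\le2^me^{-2\delta^2m}.\qquad\triangleright$$

**Remark 1.** The function $\Psi$ is modelled on the energy of a symmetric threshold network (Goles & Olivos, 1980; Hopfield, 1982). Step 4 is the standard triangular criterion (Babai & Frankl, 1992).

*Proof of Theorem 1.*

*i.* Put $j=6c+6$. Choose uniformly a centre $v$ and two disjoint sets $J,J'$ of $j$ descriptors each. Let $Q$ consist of the neighbours of $v$ in the directions of $J$, labelled $1$, and in those of $J'$, labelled $-1$. Let $P$ consist of all other neighbours of $v$, together with the $\binom{2j}2$ vectors obtained from $v$ by changing two descriptors in $J\cup J'$.

If a $D$-dimensional face contains $v$ and has $t$ free descriptors in $J\cup J'$, then
$$b(H)=D-1-t+\binom t2\in[D-2,\ D+2j^2].$$
A face not containing $v$ contains at most one neighbour of $v$, so $0\le b(H)\le2j^2$. Thus the site is 2-regular with $\mu_D=D$. By Lemma 1, it remains to show that the planted classification is within $o(1)$ of uniform in total variation.

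Let $Z_v(f)$ be the number of triples $(J,J',s)$ whose planting at $v$ leaves $f$ unchanged, divided by $\binom{M-j}j$. Put $Z=\sum_vZ_v$. One planting turns the uniform distribution into the distribution with density $Z/\mathbb EZ$. With $\nu=\binom Mj$ we have
$$\mathbb EZ=2^{-\binom{2j}2}\nu .$$

Let $I_v$ be the event that exactly $j$ neighbours of $v$ share its label. In a triple counted by $Z_v$, the function $f$ determines $s$ and one of the sets $J,J'$. Hence $0\le Z_v\le\mathbf 1[I_v]$. Moreover,
$$\Pr(I_v)=\nu2^{-M},\qquad\Pr(I_u\cap I_v)\le4\nu^22^{-2M}\quad(u\ne v),\tag{4}$$
because at least $M-2$ neighbours of $u$ lie outside $B_1(v)$. Since $Z_u$ and $Z_v$ are independent for $|u-v|>4$,
$$\operatorname{Var}Z\le\nu+4M^4\nu^22^{-M}\le2\nu .$$
One planting therefore moves the uniform distribution by $O(M^{-j/2})$. Planting is a Markov operation and does not increase total variation distances. So $m$ plantings move the distribution by $O(mM^{-j/2})=O(1/M)$.

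*ii.* Call a vector *isolated* if no neighbour shares its label. If $C_1$ has no isolated vector, then $n=M-1$, $A_1=2$, $R_1=0$, $A_2=2^M$ and $\Delta=1$ give self-recognition, as in Theorem 2 of ZS. The case of $C_2$ is symmetric.

The rest is a standard Poisson approximation. Suppose indicators $\xi_v$ are each independent of the family of those outside $B_2(v)$. By Theorem 1 of Arratia et al. (1989), the probability that all vanish differs from $\exp(-\sum\mathbb E\xi_v)$ by at most
$$\sum_{|u-v|\le2}\mathbb E\xi_u\,\mathbb E\xi_v+\sum_{1\le|u-v|\le2}\mathbb E\xi_u\xi_v .$$
For isolated vectors this is $O(M^22^{-M})$, by (4) with $j=0$. Their expected numbers in $C_1$, $C_2$ and $X$ are $\frac12$, $\frac12$ and $1$. So at least one class has none with probability $2e^{-1/2}-e^{-1}+o(1)$. $\triangleright$

*Proof of Theorem 2.* Take $C^2=2e^{3c+11}$ and $d=\lceil C\sqrt{M\ln M}\rceil$. Let $Q=\emptyset$, and include in $P$ each vector at distance exactly $\lambda$ from the centre, independently, with probability
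$$p=\Bigl(Mm\binom M\lambda\Bigr)^{-1/2}.$$
Put $\mu_D=p\binom D\lambda$. For $D\ge d$,
$$\mu_D^2\ge M^{-3c-3}\Bigl(\frac{(d-\lambda)^2}{M\lambda}\Bigr)^\lambda\ge M^{-3c-3}(C^2/2)^\lambda\ge M^8 .$$

For a $D$-dimensional face at distance $t$ from the centre, $|P\cap H|$ is binomial with mean $p\binom D{\lambda-t}$. This mean equals $\mu_D$ for $t=0$, and is at most $\mu_D\lambda/(D-\lambda)$ otherwise. By Chernoff's bound, for $D\ge d$ a deviation exceeding $\frac12M^{-2/3}\mu_D$ has probability at most $2e^{-M^2}$. There are $3^M$ faces, so all $m$ sites are $d$-regular with probability $1-o(1)$, and Lemma 1 applies.

Given centres with disjoint balls, the planted classification has density
$$\prod_i\ \prod_{|u-v_i|=\lambda}\bigl(1-pf(v_i)f(u)\bigr)$$
relative to the uniform one. The second moment of this density is $(1+p^2)^{m\binom M\lambda}\le e^{1/M}$, so the total variation distance is $o(1)$. Hence the conclusion of Lemma 1 also holds for a uniform $f$ and uniform centres independent of it.

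For a fixed $f$ and setting, the fraction of misclassified centres exceeds the fraction of misclassified vectors by more than $\delta$ with probability at most $e^{-2\delta^2m}$. By (2), with probability $1-o(1)$ this happens for no setting. The fraction of misclassified vectors is then always at least $\frac12-2\delta$. $\triangleright$

## 2. Recognition with a thinned learning material.

**Theorem 3.** For almost every classification the following hold for all $n$ with $M-\sqrt M/\ln^2M\le n\le M$.

*i.* With $W=\emptyset$ and suitable parameters, Core-n misclassifies at most a fraction $\exp(-\ln^3M)$ of the vectors.

*ii.* With a suitable set $W$ of size at most $2^M/\binom M\lambda$ and suitable parameters, Core-n recognizes the classification exactly.

*Proof.* We show that the vote is nearly a weighted sum of nearby labels, in which a vector's own label usually prevails. The rare exceptions are corrected by omitting vectors at a moderate distance from them. We omit only vectors whose surroundings already classify them correctly. Four Lemmas prepare the construction.

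Put
$$d=\lfloor\sqrt M/\ln^2M\rfloor,\qquad q=d^2/M\le\ln^{-4}M .$$
Let $K(u,v)$ be the fraction of $d$-dimensional faces through $v$ which contain $u$. Then $K(u,v)\le(d/M)^{|u-v|}$, with equality for $|u-v|\le1$. Consequently
$$\sum_{u:\,|u-v|>t}K(u,v)^2\le2q^{t+1}.\tag{5}$$

An event holds *overwhelmingly* if it fails with probability $O(e^{-M\ln M})$. Any $2^{O(M)}$ such events, with uniform bounds, hold together with probability $1-o(1)$.

**Definition 4.** Let independent random variables $\omega_u$ be attached to the vectors $u\in X$. A random function $g:X\to[-1,1]$ is *$r$-local* if each $g(u)$ is determined by the variables in $B_r(u)$.

**Lemma 2.** Let $g$ be $r$-local, $r\ge2$. Suppose $\Phi(g)$ changes by at most $2|a_u|$ when $g(u)$ alone is changed, where the $a_u$ are constants. Then overwhelmingly
$$|\Phi-\mathbb E\Phi|\le M^{r+1}\Bigl(\sum_ua_u^2\Bigr)^{1/2}.$$
The same holds conditionally on the variables in a ball $B_t(v)$, with the sum restricted to $|u-v|>t-r$.

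*Proof.* Changing $\omega_x$ changes $\Phi$ by at most $c_x=2\sum_{u\in B_r(x)}|a_u|$. By the Cauchy–Schwarz inequality, $\sum c_x^2\le4M^{2r}\sum a_u^2$. McDiarmid's inequality bounds the failure probability by $2e^{-M^2/2}$. In the conditional case only $x\notin B_t(v)$ occur. $\triangleright$

Encode a learning material by the function $\ell$ equal to $f$ outside $W$ and to $0$ on $W$. Put
$$G(v)=\sum_{|u-v|\le\lambda^2}K(u,v)\ell(u).$$

**Lemma 3.** Let $r=61\lambda$ and $\omega_u=(\omega_u',U_u)$, with all components independent. Suppose that:

a. $\ell$ is $r$-local, its distribution is invariant under the symmetries of the cube and under $\ell\mapsto-\ell$, and $\Pr(\ell(u)=0)=o(1)$.

b. Given all of $\omega'$, each $\ell(u)$ is a function of $U_u$.

c. There is a set $T_0$ determined by $\omega'$, with $r$-local indicator and $\Pr(u\in T_0)\ge M^{-r}$, on which $\frac14\le\Pr(\ell(u)=1\mid\omega')\le\frac34$.

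Then there are an integer $A$ and $\kappa>0$ such that, with probability $1-o(1)$, the parameters $A_1=A_2=A$ and $R_1=R_2=A-1$ give
$$E(v)=\kappa\binom Md\bigl(G(v)+O(1/M)\bigr)$$
for all $v$ and all $n\ge M-d$.

*Proof.* For such parameters the vote is $\mathbf 1[N_1(H)\ge A]-\mathbf 1[N_2(H)\ge A]$. Put $t=\lfloor d/100\rfloor$, and note that $M^r=2^{o(d)}$.

*Step 1: choice of $A$.* Fix $v$ and a $d$-dimensional face $H\ni v$. Write $N_1(H)=\alpha+\beta+Y$, where the terms count vectors whose distance from $v$ lies in $[0,t+r]$, $(t+r,t+3r]$ and $(t+3r,d]$, respectively. Then
$$\alpha+\beta\le\sum_{i\le t+3r}\binom di\le2^{d/10}.$$
Let $A$ be a most probable value of $Y$, and let $\kappa=\Pr(Y=A)$. By symmetry, the same choice serves all $v$, all $H$ and both classes.

By Lemma 2, $Y$ is overwhelmingly within $M^{r+1}2^{d/2}$ of its mean. Hence
$$\kappa\ge2^{-0.6d},\qquad A=(\tfrac12+o(1))2^d .$$
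The same Lemma shows that, with probability $1-o(1)$, all faces of dimension $d\pm1$ have $N_i(H)=(\frac12+o(1))|H|$. Both counts are then at least $A$ on every face of dimension above $d$, and less than $A$ on every face of dimension below $d$. All these faces have vote $0$. Thus $E(v)=\binom MdV$, where $V$ is the average vote of the $d$-dimensional faces through $v$.

*Step 2: distant variables.* Let $\mathcal F_i$ be the $\sigma$-algebra generated by the variables in $B_i(v)$. Changing $\ell(u)$ changes $V$ by at most $2K(u,v)$. By Lemma 2 and (5), overwhelmingly
$$|V-\mathbb E(V\mid\mathcal F_t)|\le M^{r+1}q^{(t-r)/2}\le2^{-d}.\tag{6}$$

*Step 3: the conditional mean.* Let $\mathcal H$ be generated by all of $\omega'$ and by the $U_u$ with $u\in B_{t+3r}(v)$. It determines $\alpha$ and $\beta$. Given $\mathcal H$, the variable $Y$ is a sum of independent indicators, of which at least
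$$\nu=|(T_0\cap H)\setminus B_{t+3r}(v)|$$
have means in $[\frac14,\frac34]$. Its conditional characteristic function has modulus at most $e^{-\nu x^2/30}$ for $|x|\le\pi$. By Fourier inversion, the conditional probabilities of consecutive values of $Y$ differ by $O(1/(1+\nu))$. Therefore
$$\begin{aligned}\Pr(N_1(H)\ge A\mid\mathcal H)-\Pr(\beta+Y\ge A\mid\mathcal H)&=\sum_{i=1}^{\alpha}\Pr(Y=A-\beta-i\mid\mathcal H)\\&=\alpha\Pr(Y=A\mid\mathcal H)+O\Bigl(\frac{2^{d/5}}{1+\nu}\Bigr).\end{aligned}$$

Since $\mathbb E\nu\ge2^{d-1}M^{-r}$, Lemma 2 gives $\mathbb E(1+\nu)^{-1}=O(2^{-0.9d})$. The $\sigma$-algebra $\mathcal F_{t+2r}\subset\mathcal H$ determines $\alpha$ and is independent of $Y$ and of $\nu$. Also, $\mathcal F_t$ is independent of $\beta+Y$. Conditioning first on $\mathcal F_{t+2r}$ and then on $\mathcal F_t$, we obtain
$$\Pr(N_1(H)\ge A\mid\mathcal F_t)=\Pr(\beta+Y\ge A)+\kappa\,\mathbb E(\alpha\mid\mathcal F_t)+O(2^{-0.7d}).$$
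Subtract the corresponding identity for $N_2$, whose constant term is the same, and average over $H$:
$$\mathbb E(V\mid\mathcal F_t)=\kappa\sum_{|u-v|\le t+r}K(u,v)\,\mathbb E(\ell(u)\mid\mathcal F_t)+O(2^{-0.7d}).\tag{7}$$

The terms of the sum with $|u-v|\le\lambda^2$ add up to $G(v)$. The function $u\mapsto\mathbb E(\ell(u)\mid\mathcal F_t)$ is $r$-local with mean zero. By Lemma 2 and (5), the remaining terms overwhelmingly add up to at most $M^{r+1}q^{\lambda^2/2}\le1/M$ in absolute value. Since $\kappa\ge2^{-0.6d}$, (6) and (7) prove the Lemma. $\triangleright$

The next Lemma provides a correction which acts at one vector and almost nowhere else.

**Lemma 4.** There are numbers $\gamma_j=O(M^{-5\lambda})$, vanishing unless $j\in\{15\lambda,30\lambda,45\lambda,60\lambda\}$, such that
$$\sum_uK(u,v)\gamma_{|u-w|}=\mathbf 1[v=w]\quad\text{if }|v-w|\le3,$$
$$\sum_uK(u,v)\,|\gamma_{|u-w|}|\le M^{-1.9}\quad\text{if }|v-w|\ge4 .$$

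*Proof.* For each of these four values of $j$, and $|v-w|=i$, put
$$\Gamma_j(i)=\binom dj^{-1}\sum_{|u-w|=j}K(u,v).$$
A random $d$-dimensional face through $v$ is at distance $t$ from $w$ with probability at most $\binom it(d/M)^{i-t}$. It then contains $\binom d{j-t}$ vectors at distance $j$ from $w$. The ratio $\binom d{j-t}/\binom dj$ is at most $(2j/d)^t$, and is asymptotic to $(j/d)^t$ for fixed $t$. For fixed $i$ we have $t=i$ with probability $1-o(1)$. Since $d/M=o(j/d)$, it follows that
$$\Gamma_j(i)\le(3j/d)^i\ \text{ for all }i,\qquad\Gamma_j(i)\sim(j/d)^i\ \text{ for }i\le3 .$$

The matrix with entries $(d/(15\lambda))^i\,\Gamma_{15l\lambda}(i)$, where $0\le i\le3$ and $1\le l\le4$, thus tends to the invertible Vandermonde matrix $(l^i)$. So the four equations $\sum_lx_l\Gamma_{15l\lambda}(i)=\mathbf 1[i=0]$ have a bounded solution.

Set $\gamma_{15l\lambda}=x_l/\binom d{15l\lambda}$. The denominators are at least $(d/(15\lambda))^{15\lambda}\ge M^{5\lambda}$. For $i\ge4$ the sum in the statement is $O((180\lambda/d)^4)=O(M^{-2}\ln^{12}M)$. $\triangleright$

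Let $[x]_a$ denote the point of $[-a,a]$ nearest to $x$. Define the influence of the surroundings of $v$, and the correction required at $v$, by
$$F(v)=\sum_{1\le|u-v|\le\lambda}K(u,v)f(u),\qquad h(v)=[F(v)]_{1/2}-F(v).$$

**Lemma 5.** For almost every $f$, the sum of $|h|$ over every ball of radius $2\lambda^2$ is at most $M^{3/2}$.

*Proof.* By (5) and Hoeffding's bound, $|h(v)|\le|F(v)|\le\sqrt M$ overwhelmingly. It suffices to show that no such ball contains $M$ vectors with $|F|>\frac12$.

Fix a set $S$ of $M$ vectors and signs $\sigma_w$, $w\in S$. Write $\sum_{w\in S}\sigma_wF(w)=\sum_ua_uf(u)$. With $x=d/M$,
$$\sum_ua_u^2\le\sum_{w,w'\in S}\ \sum_{u\ne w,w'}x^{|u-w|+|u-w'|}.$$
If $|w-w'|=i$, the inner sum extended to all $u$ equals $(2x)^i(1+x^2)^{M-i}$. The inner sum itself is therefore at most $2q$ for $i=0$, at most $4xq$ for $i=1$, and at most $4x^2(1+2q)$ for $i\ge2$.

A set $S$ in the cube contains at most $|S|\log_2|S|$ ordered pairs of neighbours (the edge-isoperimetric inequality; Harper, 1964). Since $x^2M=q$, we get $\sum a_u^2\le7qM$. Thus
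$$\Pr\Bigl(\sum_{w\in S}\sigma_wF(w)\ge M/2\Bigr)\le e^{-M/(56q)}\le e^{-M\ln^4M/56}.$$
There are only $\exp(O(M\ln^3M))$ choices of the ball, its subset $S$ and the signs. $\triangleright$

*Proof of i.* Apply Lemma 3 with $\ell=f$, taking $\omega'$ trivial, $f(u)=U_u$ uniform signs, and $T_0=X$. Set $\Delta=0$. A vector is then classified correctly whenever $|G(v)-f(v)|<\frac12$. By (5), this inequality fails with probability at most $2e^{-1/(16q)}\le2e^{-\ln^4M/16}$. Markov's inequality gives *i*.

*Proof of ii.* We construct the material at random. Let $\omega'_u=(f(u),\tau_u)$, where the $f(u)$ are uniform signs and $\tau_u,U_u$ are uniform on $[0,1]$, all independent.

Let $T$ consist of those $u$ for which $\tau_u$ is smaller than every other $\tau_w$ in $B_{2\lambda}(u)$. The balls of radius $\lambda$ about the points of $T$ are disjoint, so $|T|\le2^M/\binom M\lambda$. The vectors which may be omitted are marked by
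$$\chi(u)=\mathbf 1[u\in T,\ f(u)F(u)\ge\sqrt q\,],\qquad\eta=\mathbb E\chi(u).$$
The neighbours of $u$ contribute to $f(u)F(u)$ a sum of $M$ independent signs multiplied by $d/M$. By the central limit theorem this is at least $\sqrt q$ with probability above $0.15$. The remaining contribution is independent of it and symmetric. Since $T$ is independent of $f$, we get $\eta\ge M^{-2\lambda-1}$.

Put
$$\rho(u)=\frac1\eta\sum_w\gamma_{|u-w|}h(w),\qquad p(u)=\tfrac12-f(u)[\rho(u)]_{1/4},\qquad\xi(u)=\mathbf 1[U_u\le p(u)],$$
and omit $u$ exactly when $\chi(u)=\xi(u)=1$. Thus $W\subset T$.

The resulting $\ell$ is $61\lambda$-local. The construction commutes with the symmetries of the cube, and replacing $f$ by $-f$ replaces $\ell$ by $-\ell$. So Lemma 3 applies with $T_0=\{u:\chi(u)=1,\ f(u)=1\}$. It remains to evaluate $G$.

On the event of Lemma 5 we have $|\rho|=O(M^{5/2-3\lambda})<\frac14$ everywhere, and hence
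$$\ell=f-\tfrac12f\chi-f\chi(\xi-p)+\chi\rho .\tag{8}$$
The ball $B_\lambda(v)$ contains at most one point of $T$. Its contribution to $G(v)$ is therefore
$$\ell(v)+F(v)+O(d/M).\tag{9}$$

Now sum the four terms of (8), with weights $K(u,v)$, over the shell $\Sigma=\{u:\lambda<|u-v|\le\lambda^2\}$. Each of the first three gives a sum of independent variables with mean zero, bounded by the weights:

- For the first this is immediate.
- For the second it holds given $T$, since the summands depend on disjoint balls and are odd in $f$.
- For the third it holds given $\omega'$.

By (5), the squares of the weights add up to at most $2q^{\lambda+1}\le M^{-4}$. So each of these three sums is overwhelmingly at most $1/M$ in absolute value.

The fourth sum equals $\sum_wh(w)\Theta(v,w)$, where
$$\Theta(v,w)=\frac1\eta\sum_{u\in\Sigma}K(u,v)\gamma_{|u-w|}\chi(u).$$
Since $\chi$ is $2\lambda$-local, Lemma 2 gives $\Theta-\mathbb E\Theta=O(M^{2-\lambda})$ overwhelmingly. If $|v-w|\le3$, every $u$ with $\gamma_{|u-w|}\ne0$ lies in $\Sigma$. Thus, by Lemma 4, with probability $1-o(1)$
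$$\Theta(v,w)=\mathbf 1[v=w]+O(M^{-1.9})\quad\text{for all }v,w .$$
Also, $\Theta(v,w)=0$ for $|v-w|>2\lambda^2$. By Lemma 5 the fourth sum is $h(v)+O(M^{-0.4})$. Adding (9), we find that with probability $1-o(1)$
$$G(v)=\ell(v)+[F(v)]_{1/2}+O(M^{-0.4})\quad\text{for all }v .$$

If $v$ is retained, then $f(v)G(v)\ge\frac12-o(1)$. If $v$ is omitted, then $\chi(v)=1$, so $f(v)G(v)\ge\sqrt q-O(M^{-0.4})$, where $\sqrt q\sim\ln^{-2}M$. By Lemma 3, $f(v)E(v)>0$ for all $v$, and $\Delta=0$ gives exact recognition.

The construction succeeds with probability $1-o(1)$ over $f,\tau,U$. Hence a suitable $W$ exists for almost every $f$. This completes the proof of Theorem 3. $\triangleright$

**Remarks.**

2. With the parameters of Lemma 3 no pattern characterizes both classes. The recognition in *ii* thus meets both practical criteria listed in Section 0.1 of ZS.

3. Deleting training vectors to improve a classifier goes back at least to Wilson (1972). His rule deletes vectors contradicted by their neighbours, whereas here those must be retained. Averaged pattern counts were interpreted as a kernel by Kolcz & Allinson (1996). The set $T$ is the hard-core thinning of Matérn (1960).

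## 3. Stability and comparison with low-dimensional object spaces.

ZS call a recognition *stable* if the classification remains recognizable, with readjusted parameters other than $n$, under every enlargement of the learning material. Stability implies self-recognizability, so Theorems 1 and 3 give the following.

**Corollary.** For almost every classification and all $n$ with $M-\sqrt M/\ln^2M\le n\le M-2$, Core-n recognizes the classification with some learning material, but does so stably with none. $\triangleright$

In the tables of ZS, recognizability without self-recognizability has the code `r`. The tables count classifications up to symmetry, so they are only a rough guide, but they already show these tendencies. For $M=4$ and $n=2$, the code `r` is the most frequent one, with 91 of 221 types. For $M=5$, about 7% of the types are self-recognizable with $n=M-2$, and about 87% with $n=M-1$.

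Our estimates are asymptotic and make no claim about dimensions used in practice. Two questions remain open. The least rank of self-recognition is almost always $M-1$ or $M$, but Theorem 1 does not give the limiting share of each value. For arbitrary learning material, the least rank almost always lies between $\lfloor M/2\rfloor$ and $M-\lfloor\sqrt M/\ln^2M\rfloor$. Theorem 2 does not narrow this interval, because it allows only polynomially many omissions.
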